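# A Dichotomy for Rank Minimization over Unitarily Invariant Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a matrix of least rank that satisfies $m$ linear inequalities and lies in the unit ball of an efficiently computable unitarily invariant norm, or in the positive semidefinite part of that ball. Each inequality may be violated by an $\epsilon$ fraction of its width, the largest absolute value that its left side takes on members of the set of at most the optimal rank. Online learning solves this problem within a factor $O(\epsilon^{-2}\log m)$ of the optimal rank.

Assuming the randomized Exponential Time Hypothesis, we characterize the norms for which the factor can be reduced to **one**, in randomized polynomial time for every fixed $\epsilon$. The answer depends only on the norms $\varphi(j)$ of the $j\times j$ identity matrices. Factor one is attainable exactly when some integer $T$ satisfies $\varphi(Tj)\ge2\varphi(j)$ for all $j$. This includes every Schatten $p$-norm with $p<\infty$ and excludes the spectral norm. For all norms and fixed $\epsilon$, we obtain factor $O(\epsilon^{-3})$ in polynomial time and factor one in time $\mathrm{poly}(n)\,m^{O(\log m)}$. Under the same hypothesis, the last bound is nearly optimal for the spectral norm.

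## 1. Introduction

Many learning tasks ask for a low-rank matrix that meets a long list of linear requirements and is not too large. Meka, Jain, Caramanis and Dhillon (2008) formulated them as rank minimization over a polyhedron:

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \operatorname{Tr}(A_iX)\ge b_i\ \ (1\le i\le m),\qquad X\in\mathcal C.\tag{RMP}$$

Here $\mathcal C\subseteq\mathbb R^{n\times n}$ is a convex set over which a single constraint is easy to handle. We take $\mathcal C$ to be the unit ball of a unitarily invariant norm, or the positive semidefinite (p.s.d.) part of that ball. Let $k^*$ be the optimal rank and let $\mathcal C_k=\{X\in\mathcal C:\operatorname{rank}X\le k\}$.

Meka et al. showed that RMP is hard to approximate, and that online learning gives guarantees once small violations are allowed. Their multiplicative weights analysis needs only a bound on the *width* of each constraint,

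$$w_k(A)=\max_{X\in\mathcal C_k}|\operatorname{Tr}(AX)|.\tag{1}$$

After the constraints are rescaled, it gives rank $O(\epsilon^{-2}\log m)\,k^*$ with violations at most $\epsilon\,w_{k^*}(A_i)$. Their second algorithm removes the logarithm, but it measures violations against $\|A_i\|_F\max_{X\in\mathcal C}\|X\|_F$. That quantity can exceed the width by a factor of $\sqrt n$ or more.

They asked whether their bounds could be improved. The loss in rank comes from averaging many low-rank matrices, and lower bounds for online learning do not say whether an efficient algorithm has to pay it. We show that, for violations measured by width, this depends on the norm in a simple way.

Let $\varphi(j)$ be the norm of the $j\times j$ identity matrix. Call the norm **steep** if there is an integer $T$ with

$$\varphi(Tj)\ge2\varphi(j)\qquad\text{for all }j\ge1,\tag{2}$$

and **flat** otherwise. The Schatten $p$-norms with $p<\infty$, among them the trace and Frobenius norms, are steep. The spectral norm, each Ky Fan norm, and the norm $\sum_j\sigma_j(X)/j$ are flat.

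Our contributions are as follows. All algorithms are randomized, $\epsilon$ is fixed, violations are at most $\epsilon\,w_{k^*}(A_i)$, and $k^*$ is arbitrary.

- For every steep norm, we find a solution of rank at most $k^*$ in polynomial time (Theorem 4.2).
- For every flat norm, no polynomial-time algorithm attains rank $(1+\epsilon_0)k^*$ at accuracy $\epsilon_0$, where $\epsilon_0>0$ is an absolute constant. This assumes the randomized Exponential Time Hypothesis, or ETH (Theorem 3.2).
- For every norm, steep or flat, we attain rank $O(\epsilon^{-3})k^*$ in polynomial time. So the factor $\log m$ is never needed for these sets (Theorem 4.2).
- For every norm, we attain rank $k^*$ in time $\mathrm{poly}(n)\,m^{O(\log m)}$. For the spectral norm, randomized ETH rules out the exponent $(\log m)^{1-c}$ for every $c>0$ (Theorems 3.2 and 4.2).

## 2. Related Work and Background

Trace norm minimization recovers the optimal rank when the constraints are equalities with a restricted isometry property (Recht et al., 2010). Without such an assumption, the known guarantees increase the rank. Gaussian sampling reduces a p.s.d. solution to rank $O(\epsilon^{-2}\log m)$ while approximately preserving p.s.d. constraints (Barvinok, 2002; So et al., 2008). Extreme point arguments satisfy the constraints exactly with rank $k^*+O(\sqrt m)$ (Pataki, 1998; Tantipongpipat et al., 2019). Li and Xie (2023) prove such bounds for general spectral sets, and theirs is the setting closest to ours.

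Approximation schemes that keep the rank are known for entrywise low-rank approximation (Ban et al., 2019; Anderson et al., 2026) and for fair low-rank approximation (Song et al., 2024). Their running times are exponential in the rank. The rank-one p.s.d. problem for the trace norm is closely related to pure-state consistency in quantum complexity. Kamminga and Rudolph (2026) defined the corresponding class, and Gay et al. (2026) showed that it equals QMA. At rank one all unitarily invariant norms coincide, so the distinction studied here appears only when the rank grows.

Several of our ingredients are borrowed. The random walk in Section 4.1 is a matrix form of the edge walk of Lovett and Meka (2015). A closely related matrix walk was used by Jain (2026), and the freezing of eigenvalues at $0$ and $1$ appears in (Tantipongpipat et al., 2019). The majorization step before the walk follows Nikolov (2015) and Kim et al. (2022). Section 4.2 uses the perceptron potential (Novikoff, 1962) with projected updates (Zinkevich, 2003). Guessing the feedback of a mistake-bounded learner is a device of Ben-David et al. (2009).

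### 2.1. Unitarily Invariant Norms

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A *contraction* is a matrix of spectral norm at most $1$. Singular values are listed in nonincreasing order, and $S_j(X)=\sigma_1(X)+\dots+\sigma_j(X)$.

Let $\Phi$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\Phi(1,0,\dots)=1$. It defines $\|X\|_\Phi=\Phi(\sigma(X))$ in every dimension. We set $\varphi(0)=0$ and assume that $\Phi$ can be evaluated in polynomial time. As is customary, we ignore rounding errors in eigendecompositions, Gaussian sampling and linear optimization over the unit ball of $\Phi$. We assume $m\ge2$.

Ky Fan's dominance theorem says that $S_j(X)\le S_j(Y)$ for all $j$ implies $\|X\|_\Phi\le\|Y\|_\Phi$ (Bhatia, 1997). Consequently $\varphi(j)$ is nondecreasing, $\varphi(j)/j$ is nonincreasing, and

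$$\sigma_j(X)\le S_j(X)/j\le\|X\|_\Phi/\varphi(j).\tag{3}$$

Let $\rho_k(A)$ denote the width (1) when $\mathcal C$ is the whole ball. By von Neumann's trace inequality,
$$\rho_k(A)=\max\Big\{\sum_{j\le k}\sigma_j(A)y_j:\ y\in\mathbb R^k,\ \Phi(y)\le1\Big\}.$$
Hence

$$S_j(A)\le\varphi(j)\rho_k(A)\ \ (j\le k),\qquad |\operatorname{Tr}(AX)|\le\rho_k(A)\|X\|_\Phi\ \ (\operatorname{rank}X\le k).\tag{4}$$

### 2.2. Multiplicative Weights

We use the following standard form of the method.

**Theorem 2.1** (Arora et al., 2012). *Let $f_1,\dots,f_m$ be affine functions bounded in absolute value by $R\ge1$ on a set $\mathcal D$, and let $0<\delta<1$. Suppose an oracle maximizes any convex combination of the $f_i$ over $\mathcal D$. Then $O(R^2\delta^{-2}\log m)$ oracle calls produce either an average $x$ of points of $\mathcal D$ with $f_i(x)\ge-\delta$ for all $i$, or a convex combination of the $f_i$ that is negative throughout $\mathcal D$.*

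### 2.3. Nets and Gaussian Estimates

The probabilistic inequalities used below can be found in (Vershynin, 2018).

**Lemma 2.2.** *For $q\ge t$ and $0<\delta\le1/2$, one can list in time $\delta^{-O(qt)}$ a set $\mathcal N(q,t)$ of $q\times t$ contractions that comes within spectral distance $\delta$ of every $q\times t$ contraction.*

*Proof.* Round the entries of a contraction, independently and without bias, to a grid of mesh $c\delta/\sqrt q$. For a small absolute constant $c$, the error has spectral norm at most $\delta/2$ with positive probability. So we may take the grid matrices of norm at most $1+\delta/2$ and divide them by $1+\delta/2$. They lie in a Frobenius ball of radius $2\sqrt t$, which contains $O(1/\delta)^{qt}$ grid points. □

**Lemma 2.3.** *Let $z$ be a Gaussian vector with arbitrary mean and covariance $\Gamma\preceq\tau I$.*

*(a) For a symmetric operator $B$ and $x>0$, with probability at least $1-4e^{-x}$,*
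$$|\langle z,Bz\rangle-\mathbb E\langle z,Bz\rangle|=O\Big(\sqrt{\tau x\,\mathbb E\|Bz\|_2^2}+\tau x\|B\|\Big).$$

*(b) If $z$ is arranged as an $n\times q$ matrix $Z$ with $\mathbb EZ^TZ\preceq2I$, and $\tau q\le\delta^2\le1$, then $\mathbb E\|Z^TZ-\mathbb EZ^TZ\|=O(\delta)$.*

*Proof.* Write $z=\mu+g$ with $g$ centered. The term $2\langle B\mu,g\rangle$ is Gaussian with variance at most $4\tau\|B\mu\|_2^2$. For $\langle g,Bg\rangle$, apply the Hanson–Wright inequality with $\|\Gamma^{1/2}B\Gamma^{1/2}\|_F^2\le\tau\,\mathbb E\|Bg\|_2^2$ and $\|\Gamma^{1/2}B\Gamma^{1/2}\|\le\tau\|B\|$. This proves (a).

For (b), apply (a) to $\|Zu\|_2^2$ for each $u$ in a $1/4$-net of the unit sphere of size at most $9^q$. With probability at least $1-4e^{-y}$, the norm in question is $O(\sqrt{\tau(q+y)}+\tau(q+y))$. Integrate over $y$. □

## 3. Computational Complexity

We first make the notion of approximation precise. It is the notion of Meka et al. (2008), with each constraint measured on its own scale.

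**Definition 3.1.** *A $(c,\epsilon)$-solution of a feasible instance of RMP is a matrix $X\in\mathcal C$ with $\operatorname{rank}X\le ck^*$ and $\operatorname{Tr}(A_iX)\ge b_i-\epsilon\,w_{k^*}(A_i)$ for all $i$.*

Randomized ETH implies that 3SAT with $s$ clauses has no randomized $2^{o(s)}$-time algorithm (Impagliazzo et al., 2001). It also implies that finding a $T$-clique in an $N$-vertex graph has no randomized $f(T)N^{O(1)}$-time algorithm (Chen et al., 2006). Part (a) below needs only the second consequence.

**Theorem 3.2.** *Assume randomized ETH. There is an absolute constant $\epsilon_0>0$ for which the following hold, both for the ball and for its p.s.d. part.*

*(a) If $\Phi$ is flat, no randomized polynomial-time algorithm finds $(1+\epsilon_0,\epsilon_0)$-solutions.*

*(b) For the spectral norm and any $c>0$, no randomized algorithm finds them in time $\mathrm{poly}(n)\,m^{O((\log m)^{1-c})}$.*

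When $\varphi$ is nearly constant between $t$ and $Tt$, a constraint of small width can inspect a $1/T$ share of a matrix of rank $Tt$. Our reduction stores one vertex of a clique in each share.

**Lemma 3.3.** *For every $\gamma>0$ there is $\delta>0$ with the following property. Let $G$ be a graph on $N$ vertices, and let $T\ge\delta^{-2}$ and $t\ge1$ be integers with $\varphi(Tt)\le(1+\delta)\varphi(t)$. In randomized time $2^{O(Tt^2)}N^{O(1)}$, with constants depending only on $\gamma$, one can build an instance of RMP. If $G$ has a $T$-clique, then with probability at least $0.9$ the instance is feasible, and every $(1+\delta,\delta)$-solution can be decoded in polynomial time into a clique of size at least $(1-\gamma)T$.*

*Proof.* We may assume that $G$ has an edge.

**Construction.** Put $k=Tt$ and $d=\lceil c_1\delta^{-2}(k+t^{-1}\log N)\rceil$, where $c_1$ is a large absolute constant. For each vertex $v$, draw $C_v\in\mathbb R^{d\times t}$ with independent centered Gaussian entries of variance $1/d$.

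The unknown matrix $X$ acts on $\mathbb R^k\oplus\mathbb R^d$. Write $Y=\varphi(k)X$ in the corresponding blocks, and split $2Y_{21}=[M_1,\dots,M_T]$ into $d\times t$ matrices. Impose

$$\operatorname{Tr}Y_{11}\ge k/2,\qquad\operatorname{Tr}Y_{22}\ge k/2,\tag{5}$$

$$\operatorname{Tr}(V^TY_{11}V)\le t/2\qquad(V\in\mathcal N(k,t)),\tag{6}$$

and, for all $i<j$ and $U,U'\in\mathcal N(d,t)$,

$$\langle U,M_i\rangle+\langle U',M_j\rangle\le2\delta t+\max_{u\sim v}\big(\langle U,C_u\rangle+\langle U',C_v\rangle\big).\tag{7}$$

The maximum is over ordered pairs of adjacent vertices. Lemma 2.2 gives the claimed running time.

Fix a clique $v_1,\dots,v_T$. By chi-square tail bounds and the standard bounds on singular values of Gaussian matrices, the following all hold with probability at least $0.9$:

- $\|C_v\|_F^2\le(1+\delta)t$ for all $v$;
- $\|C_u-C_v\|_F^2\ge t$ for all $u\ne v$;
- all singular values of $[C_{v_1},\dots,C_{v_T}]$ lie in $[1-\delta,1+\delta]$.

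**Feasibility.** By the third property, some $d\times k$ matrix $Q$ with orthonormal columns is within spectral distance $\delta$ of $[C_{v_1},\dots,C_{v_T}]$. The matrix
$$Y=\frac12\begin{pmatrix}I&Q^T\\Q&QQ^T\end{pmatrix}$$
is an orthogonal projection of rank $k$ and satisfies (5)–(7). Thus $X=Y/\varphi(k)$ is p.s.d., has norm $1$, and shows that $k^*\le k$.

**Decoding.** From here on, implied constants are absolute. By (3), every $X\in\mathcal C$ has $S_t(Y)\le(1+\delta)t$, and every $X\in\mathcal C_k$ has $\|Y\|_*\le k$. The constraint matrices in (6) and (7) have rank at most $2t$ and spectral norm $O(1)$. So (5) has width at most $k$, while (6) and (7) have width $O(t)$.

Now let $X$ be a $(1+\delta,\delta)$-solution, not necessarily symmetric. It satisfies (5) up to $\delta k$, and (6) and (7) up to $O(\delta t)$. Since $S_t(Y)\le2t$, inequality (6) extends from the net to all contractions $V$, with error $O(\delta t)$.

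Let $R$ be the part of $Y$ carried by its $t$ largest singular values, and let $Y'=Y-R$. Then
$$\|R\|_*\le2t\le2\delta^2k,\qquad\|Y'\|\le1+\delta,\qquad\operatorname{Tr}Y'\ge k-O(\delta k).$$
Let $P$ be the orthogonal projection onto the column space of $Y'$. Its rank is at most $(1+\delta)k$, so
$$\|Y'-P\|_F^2=\|Y'\|_F^2-2\operatorname{Tr}Y'+\operatorname{rank}P=O(\delta k).$$
Thus $Y=P+R+F$, where $\sqrt k\,\|F\|_F=O(\sqrt\delta\,k)$.

Let $p_1\ge\dots\ge p_k$ be the eigenvalues of $P_{11}$, which lie in $[0,1]$. From (5) we get $\sum_jp_j\ge k/2-O(\sqrt\delta\,k)$. Divide the eigenvectors into consecutive groups of $t$, apply (6) to the first $a$ groups, and add. This gives
$$p_1+\dots+p_{at}\le at/2+O(\delta k)+\|R\|_*+\sqrt k\,\|F\|_F=at/2+O(\sqrt\delta\,k)$$
for every $a\le T$. Hence $\sum_j(p_j-\frac12)_+=O(\sqrt\delta\,k)$.

Since $P^2=P$, we have $P_{21}^TP_{21}=P_{11}-P_{11}^2$. Therefore $\|P_{21}\|\le1/2$ and
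$$\|P_{21}\|_F^2=\sum_jp_j(1-p_j)\ge\frac12\sum_jp_j-\sum_j\Big(p_j-\frac12\Big)_+\ge\frac k4-O(\sqrt\delta\,k).$$
Write $2P_{21}=[K_1,\dots,K_T]$. Each $K_j$ is a contraction, so
$$e_j=t-\|K_j\|_F^2+\|M_j-K_j\|_*$$
is nonnegative.

The trace norms of the $T$ blocks of $R_{21}$ sum to at most $\sqrt T\|R\|_*\le2\delta k$. This follows from Cauchy–Schwarz for rank-one matrices and from the triangle inequality in general. The corresponding sum for $F_{21}$ is at most $\sqrt k\,\|F\|_F$. Consequently $\sum_je_j=O(\sqrt\delta\,k)$. Put $\beta=\delta^{1/4}$ and call $j$ *good* if $e_j\le\beta t$. All but $O(\beta T)$ indices are good.

For good $i<j$, apply (7) with $U$ and $U'$ within distance $\delta$ of $K_i$ and $K_j$. Its left side is at least $2t-O(\beta t)$. So some adjacent $u,v$ satisfy $\langle K_i,C_u\rangle+\langle K_j,C_v\rangle\ge2t-O(\beta t)$, and then
$$\|K_i-C_u\|_F^2+\|K_j-C_v\|_F^2=O(\beta t).$$
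For small $\delta$ this is less than $t/4$. The matrices $C_v$ are at least $\sqrt t$ apart, so $u$ is the unique vertex whose matrix is nearest to $K_i$, whatever $j$ is. The vertices assigned in this way to good indices are pairwise adjacent. For small $\delta$ there are at least $(1-\gamma)T$ of them. □

*Proof of Theorem 3.2.* (a) Lin (2021) gives a fixed-parameter reduction from Clique to the problem of distinguishing graphs with a $T$-clique from graphs with no clique larger than $T/2$. Take $\delta$ from Lemma 3.3 with $\gamma=1/3$. Instances with $T<\delta^{-2}$ can be solved by enumeration.

Otherwise choose $q$ with $(1+\delta)^q\ge2$. By flatness, some $j$ has $\varphi(T^qj)<2\varphi(j)$. So one of $t=j,Tj,\dots,T^{q-1}j$ has $\varphi(Tt)<(1+\delta)\varphi(t)$. Such a $t$ can be found in time depending only on $T$. By Lemma 3.3, a polynomial-time algorithm for $(1+\delta,\delta)$-solutions would solve the gap problem in randomized time $f(T)N^{O(1)}$.

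(b) Dinur (2007) reduces 3SAT with $s$ clauses to a formula with $L=s\,\mathrm{polylog}(s)$ clauses. Satisfiability is preserved, and in the unsatisfiable case every assignment fails more than a fixed fraction $\gamma$ of the clauses. By repeating $O(\sqrt L)$ clauses and decreasing $\gamma$ slightly, we may assume $L=T^2$.

We group the clauses in the manner of Feige et al. (1996) and Aaronson et al. (2014). Divide them into $T$ groups of $T$. Create a vertex for each group and each assignment to its variables that satisfies it. Join consistent assignments from different groups. Then $N\le T8^T$. A satisfying assignment gives a $T$-clique, and a clique of size $(1-\gamma)T$ satisfies a $1-\gamma$ fraction of the clauses.

For the spectral norm, $\varphi(j)=1$ for all $j\ge1$, so Lemma 3.3 applies with $t=1$. The instance has $m=2^{O(T)}$ and $n=O(T)$. Taking $c<1$ without loss of generality, the algorithm in (b) would decide 3SAT in time $2^{O(T^{2-c})}=2^{o(s)}$.

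Let $\epsilon_0$ be the smaller of the two values of $\delta$ used above. □

## 4. Methodology

All our upper bounds come from one theorem. Given $k\le n$ and $0<\epsilon<1$, set $\delta=1/\lceil c_0/\epsilon\rceil$ for a large absolute constant $c_0\ge100$. Define

$$t=\max\{j\ge0:\varphi(j)\le\delta^3\varphi(k)\},\qquad\kappa=\frac{k}{t+1}.\tag{8}$$

Thus $1\le\kappa\le k$, and $\kappa$ measures how far one must go below $k$ before $\varphi$ becomes much smaller than $\varphi(k)$.

**Theorem 4.1.** *Suppose that some matrix in $\mathcal C_k$ satisfies all the constraints. A randomized algorithm finds, with probability at least $0.9$, a matrix $X\in\mathcal C_k$ with $\operatorname{Tr}(A_iX)\ge b_i-\epsilon\,w_k(A_i)$ for all $i$. Its running time is*
$$\mathrm{poly}(n)\cdot m^{O(\epsilon^{-6}\min\{\kappa,\ \epsilon^{-4}\log m\})},$$
*and the constant in the exponent does not depend on $\Phi$.*

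**Theorem 4.2.** *For the ball of $\Phi$ and for its p.s.d. part, randomized algorithms find the following with probability at least $0.9$:*

*(a) a $(1,\epsilon)$-solution in time $\mathrm{poly}(n)\,m^{\mathrm{poly}(1/\epsilon)}$ if $\Phi$ is steep, where the polynomial in the exponent depends on $\Phi$;*

*(b) a $(1,\epsilon)$-solution in time $\mathrm{poly}(n)\,m^{O(\epsilon^{-10}\log m)}$, for every $\Phi$;*

*(c) an $(O(\epsilon^{-3}),\epsilon)$-solution in time $\mathrm{poly}(n)\,m^{O(\epsilon^{-9})}$, for every $\Phi$.*

Theorems 3.2(a) and 4.2(a) together form the dichotomy.

It is enough to prove Theorem 4.1 in the p.s.d. case. To see this, replace each $A$ by $\hat A=\begin{pmatrix}0&A^T\\A&0\end{pmatrix}$. Then $\rho_k(\hat A)\le2\rho_k(A)$, and $\operatorname{Tr}(\hat AW)=\operatorname{Tr}(A\cdot2W_{12})$ for symmetric $W$. A solution with singular value decomposition $U\Sigma V^T$ lifts to the p.s.d. solution $\frac12\binom UV\Sigma\binom UV^T$, which has the same nonzero singular values.

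Conversely, let $W\succeq0$ and $J=\operatorname{diag}(I,-I)$. The positive eigenvalues of $W-JWJ\preceq W$ are the nonzero singular values of $2W_{12}$. So $\sigma_j(2W_{12})\le\sigma_j(W)$, an inequality of Tao (2006). Passing from $W$ to $2W_{12}$ therefore increases neither the rank nor the norm.

In the p.s.d. case we may take each $A_i$ symmetric. The maximum defining $\rho_k(A_i)$ is then attained at a symmetric matrix, and splitting it into positive and negative parts gives $\rho_k(A_i)\le2w_k(A_i)$. We discard constraints with $A_i=0$ and rescale so that $\rho_k(A_i)=1$. We may also assume $|b_i|\le1$, since raising $b_i$ to $-1$ excludes nothing in $\mathcal C_k$. It remains to find $X\in\mathcal C_k$ with all violations $O(\delta)$.

Put $\ell=\log(1000m)$. Section 4.1 treats the case $k(t+1)\ge\ell/\delta^4$, and Section 4.2 treats the rest. In both, to *split $A_i$ at $j$* means to write $A_i=A_i'+A_i''$, where $A_i'$ carries the $j$ eigenvalues of largest absolute value. For $j<k$, (4) gives

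$$\|A_i'\|_*\le\varphi(j),\qquad\|A_i''\|\le\frac{\varphi(j+1)}{j+1},\qquad\rho_k(A_i'')\le1.\tag{9}$$

### 4.1. Large Rank via a Random Walk

When $k$ is large, the average produced by multiplicative weights can be rounded back to rank $k$.

**Lemma 4.3.** *Let $0\preceq Y\preceq I$ have dimension at most $n$ and trace at most $k$, and let $4\le r\le k$. Let $B_1,\dots,B_m$ be symmetric, with $\sum_{j\le r}\sigma_j(B_i)^2\le\nu^2$. In polynomial time one can sample $0\preceq Y_1\preceq I$ of rank at most $\operatorname{Tr}Y+r+1$ such that, with probability at least $0.9$,*
$$|\operatorname{Tr}(B_i(Y_1-Y))|=O(\nu\sqrt{k\ell}/r)\quad\text{for all }i.$$

*Proof.* Let $\eta=1/(2nkr)$. Let $E$ be the span of the eigenvectors of the current matrix $Y$ with eigenvalues in $[\eta,1-\eta]$, and let $d=\dim E$. While $d>r$, take the following step. The symmetric matrices supported on $E$ and orthogonal to both $I$ and $Y$ form a space of dimension at least $d(d+1)/2-2\ge d^2/2$. Draw $H$ uniformly from its Frobenius unit sphere, and replace $Y$ by $Y+\eta H$.

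A step preserves the trace and the inequalities $0\preceq Y\preceq I$. It increases $\|Y\|_F^2$ by exactly $\eta^2$. Since $\|Y\|_F^2\le\operatorname{Tr}Y\le k$, there are at most $k/\eta^2$ steps.

The compression of $B_i$ to $E$ has squared Frobenius norm at most $\sum_{j\le d}\sigma_j(B_i)^2\le d\nu^2/r$. A uniform unit vector $u\in\mathbb R^q$ satisfies $\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|_2^2/(2q)}$. So, conditionally on the past,
$$\mathbb E\exp(\lambda\eta\langle B_i,H\rangle)\le\exp(\lambda^2\eta^2\nu^2/r^2).$$
The total change in $\operatorname{Tr}(B_iY)$ thus has moment generating function at most $\exp(\lambda^2k\nu^2/r^2)$. Chernoff's bound and a union bound give the stated estimate at the end of the walk.

Finally, set the eigenvalues below $\eta$ to zero. This changes each $\operatorname{Tr}(B_iY)$ by at most $n\eta\nu\le\nu/r$. At most $r+\operatorname{Tr}Y/(1-\eta)\le r+\operatorname{Tr}Y+1$ nonzero eigenvalues remain. □

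**Proposition 4.4.** *If $k(t+1)\ge\ell/\delta^4$, then a matrix in $\mathcal C_k$ with violations $O(\delta)$ can be found with probability at least $0.9$ in time $\mathrm{poly}(n,m,1/\delta)$.*

*Proof.* A linear function can be maximized over $\mathcal C_k$ by an eigendecomposition and a convex program in $k$ variables. So Theorem 2.1 gives an average $X$ of matrices in $\mathcal C_k$ with violations at most $\delta$. Let $y\in\mathbb R^k$ be the average of their sorted spectra. Then
$$\Phi(y)\le1,\qquad S_j(X)\le y_1+\dots+y_j\ \ (j\le k),\qquad\operatorname{Tr}X=y_1+\dots+y_k.$$
We may assume $\operatorname{rank}X>k$. Work in a basis in which $X=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)$.

Choose $\theta>0$ with $\sum_j\min\{1,\lambda_j/\theta\}=k$. Let $s<k$ be the number of eigenvalues that are at least $\theta$. Put $d_j=\max\{\lambda_j,\theta\}$ and $D=\operatorname{diag}(d_j)$.

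The partial sums of $(d_1,\dots,d_k)$ equal $S_j(X)$ for $j\le s$, and equal $\operatorname{Tr}X$ for $j=k$. Between $s$ and $k$ they are affine in $j$, whereas the partial sums of $y$ are concave. So they never exceed those of $y$, and $\Phi(d_1,\dots,d_k)\le1$.

Let $p=\min\{s,\lfloor k/2\rfloor\}$. Then $X=D^{1/2}(I_p\oplus Y_0)D^{1/2}$, where $0\preceq Y_0\preceq I$ and $\operatorname{Tr}Y_0=k-p\ge k/2$. Let $V$ consist of the last $n-p$ columns of $D^{1/2}$. Either $d_{p+1}=d_k$ or $p+1>k/2$, so (3) gives
$$\|V\|^2=d_{p+1}\le2/\varphi(k).$$

Split $A_i$ at $t$ and put $B_i=V^TA_i''V$. By (4) and (9), $\|B_i\|\le2/(t+1)$ and $S_k(B_i)\le2$. Apply Lemma 4.3 to $(1-\delta)Y_0$, with $r=\lfloor\delta k/4\rfloor$ and $\nu^2=4/(t+1)$. The hypothesis gives $k\ge\delta^{-2}$, so $r\ge4$. The result $Y_1$ has rank at most $(1-\delta)(k-p)+r+1\le k-p$.

Output $\hat X=D^{1/2}(I_p\oplus Y_1)D^{1/2}$. It has rank at most $k$ and satisfies $0\preceq\hat X\preceq D$. Hence $\sigma_j(\hat X)\le d_j$, and $\hat X\in\mathcal C_k$.

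Write $\hat X-X=-\delta VY_0V^T+\Delta$, where $\Delta=V(Y_1-(1-\delta)Y_0)V^T$. There are three errors to bound.

- The matrix $VY_0V^T$ has spectral norm at most $2/\varphi(k)$ and trace at most $2k/\varphi(k)$. So the first term contributes at most $2\delta S_k(A_i)/\varphi(k)\le2\delta$.
- Since $\|\Delta\|\le2/\varphi(k)$, we have $|\operatorname{Tr}(A_i'\Delta)|\le2\varphi(t)/\varphi(k)\le2\delta^3$.
- By Lemma 4.3, $|\operatorname{Tr}(A_i''\Delta)|=O\big(\delta^{-1}\sqrt{\ell/(k(t+1))}\big)=O(\delta)$. □

### 4.2. Small Rank via Online Learning with Guessed Feedback

For small $k$ we work with a factor of an unknown feasible matrix $X^*=Q\Sigma^*Q^T$, where $Q\in\mathbb R^{n\times k}$ has orthonormal columns. We look for a Gaussian random matrix that has small variance in every direction and satisfies, in expectation, the constraints that $Q$ satisfies.

For a fixed mean, finding the covariance is a convex problem. When that problem is infeasible, its certificate suggests a step that moves the mean toward $Q$ with constant probability. We cannot tell whether a step was correct. However, the number of steps is independent of $n$, so we can afford to repeat the whole procedure until all of them are.

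Set
$$\tau=\delta^2\min\Big\{\frac1k,\frac{t+1}\ell\Big\},\qquad h=\max\{j\ge0:\varphi(j)\le\delta^2\varphi(k)\},\qquad r=h/\delta.$$
These definitions and the subadditivity of $\varphi$ give

$$t\le h,\qquad\varphi(t)\le\delta\varphi(h+1),\qquad\varphi(h+r)\le2\delta\varphi(k),\qquad h+r<k.\tag{10}$$

Round the entries of $\Sigma^*$ down to multiples of $\delta/k$, obtaining $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_k)$. There are at most $(1+k/\delta)^k$ possibilities for $\Sigma$, and we try all those with $\|\Sigma\|_\Phi\le1$. For the correct one, $Z=Q$ satisfies

$$\operatorname{Tr}(A_iZ\Sigma Z^T)\ge b_i-\delta\ \ (i\le m),\qquad-\|Zu\|_2^2\ge-1\ \ (u\in\mathcal N(k,1)).\tag{11}$$

Write these inequalities as $\langle Z,B_aZ\rangle\ge c_a$. The symmetric operators $B_a$ on $\mathbb R^{n\times k}$ are $Z\mapsto A_iZ\Sigma$ and $Z\mapsto-Zuu^T$. By (4), for every $A$ and every $k\times k$ matrix $\Sigma$,

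$$\|AZ\Sigma\|_*=\max_{\|U\|\le1}\operatorname{Tr}(AZ\Sigma U^T)\le\rho_k(A)\,\|Z\|\,\|\Sigma\|_\Phi.\tag{12}$$

In particular, $\|B_aZ\|_F\le1$ for every contraction $Z$.

---

**Algorithm 1** Learning a Gaussian factor

**Require:** the system (11), written as $(B_a,c_a)$, and the parameters $\delta,\tau$.

**Initialize:** $M=0$.

**Repeat** at most $\lfloor4k/\tau\rfloor+1$ times:

1. Apply Theorem 2.1 on $\{\Gamma:0\preceq\Gamma\preceq\tau I\}$ to the functions $f_a(\Gamma)=\langle M,B_aM\rangle+\operatorname{Tr}(B_a\Gamma)-c_a+2\delta$. If it produces a point $\Gamma$, **return** $(M,\Gamma)$.
2. Otherwise it produces a convex combination $(B,c)$ of the pairs $(B_a,c_a)$. Let $(\lambda_j,U_j)$ be the orthonormal eigenpairs of $B$ with $\lambda_j>0$.
3. With probability $1/2$, set $V=BM$. Otherwise set $V=\sum_j\xi_j\big(\lambda_j/\sum_i\lambda_i\big)^{1/2}U_j$, with independent uniform signs $\xi_j$. An empty sum is zero.
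4. Replace $M$ by the contraction nearest to $M+\frac12\sqrt\tau\,V$ in Frobenius norm.

---

Let $B_+$ denote the positive part of $B$. The oracle in step 1 returns $\tau$ times the projection onto the range of $B_+$, which gives $\operatorname{Tr}(B\Gamma)=\tau\operatorname{Tr}B_+$. Step 4 truncates singular values at $1$.

**Lemma 4.5.** *For the correct $\Sigma$, Algorithm 1 returns with probability at least $e^{-O(k/\tau)}$. Whenever it returns, $M$ is a contraction, and the Gaussian matrix $Z$ with mean $M$ and covariance $\Gamma$ satisfies*

$$\mathbb E\operatorname{Tr}(A_iZ\Sigma Z^T)\ge b_i-4\delta\ \ (i\le m),\qquad\mathbb EZ^TZ\preceq(1+O(\delta))I.\tag{13}$$

*Proof.* On return, each inequality in (11) holds in expectation up to $3\delta$. This gives the first part of (13). It also gives $\|(\mathbb EZ^TZ)^{1/2}\|\le\sqrt{1+3\delta}/(1-\delta)$, by the net property.

Suppose that an iteration does not return. Then
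$$\langle M,BM\rangle+\tau\operatorname{Tr}B_++2\delta<c\le\langle Q,BQ\rangle.$$
With $E=Q-M$, this implies
$$2\langle BM,E\rangle+\langle E,B_+E\rangle>2\delta+\tau\operatorname{Tr}B_+.$$
So either $\langle BM,E\rangle>\delta\ge\sqrt\tau$, or $\langle E,B_+E\rangle>\tau\operatorname{Tr}B_+$.

In the second case $B_+\ne0$, and the second choice in step 3 makes $\langle V,E\rangle$ a Rademacher sum of variance greater than $\tau$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt\tau/2$ with probability at least $3/32$.

In either case, step 3 therefore gives $\langle V,E\rangle\ge\sqrt\tau/2$ with probability at least $3/64$. Call such a step *correct*. We always have $\|V\|_F\le1$, and projecting onto the contractions cannot increase the distance to $Q$. So a correct step decreases $\|Q-M\|_F^2$ by at least $\tau/2-\tau/4=\tau/4$.

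Initially $\|Q-M\|_F^2=k$. Hence a run in which all steps are correct returns after at most $4k/\tau$ steps. Such a run occurs with probability at least $(3/64)^{4k/\tau}$. □

One sample $Z\Sigma Z^T$ is not always accurate enough, because its largest eigenvalues rest on too few Gaussian columns. We spread the noise in that part over $r$ new columns, and then remove the excess rank.

**Lemma 4.6.** *From any pair $(M,\Gamma)$ returned by Algorithm 1, one can sample in polynomial time a matrix in $\mathcal C_k$ whose violations are all $O(\delta)$ with probability at least $1/2$.*

*Proof.* Let $\theta=\sigma_{h+1}$, so that $\theta\le1/\varphi(h+1)$ by (3). Write $\Sigma=\Sigma_L+\Sigma_H$, where $\Sigma_L$ has entries $\min\{\sigma_j,\theta\}$. Then $\operatorname{rank}\Sigma_H\le h$. Both diagonals are nonincreasing, so

$$S_j(\Sigma_L)+S_j(\Sigma_H)=S_j(\Sigma)\quad\text{for all }j.\tag{14}$$

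With suitable implied constants, the estimates below hold simultaneously with probability at least $1/2$. They use Lemma 2.3(a) at most $2m$ times with $x=\ell$, and Lemma 2.3(b) at most twice with Markov's inequality.

**The low part.** Sample $Z$ and put $L=Z\Sigma_LZ^T$. By (13) and Lemma 2.3(b), both $\|Z\|^2$ and $\mathbb E\|Z\|^2$ are at most $1+O(\delta)$. Hence

$$S_j(L)\le(1+O(\delta))S_j(\Sigma_L)\quad\text{for all }j.\tag{15}$$

Split $A_i$ at $t$. By (9) and (10),
$$|\operatorname{Tr}(A_i'L)|\le\varphi(t)\,\theta\,\|Z\|^2\le\delta\|Z\|^2.$$
So this term and its expectation are both $O(\delta)$.

The operator $Z\mapsto A_i''Z\Sigma_L$ has norm at most $\theta\varphi(t+1)/(t+1)\le1/(t+1)$. By (12),
$$\|A_i''Z\Sigma_L\|_F^2\le\|A_i''Z\Sigma_L\|\,\|A_i''Z\Sigma_L\|_*\le\|Z\|^2/(t+1).$$
Since $\tau\ell/(t+1)\le\delta^2$, Lemma 2.3(a) bounds the deviation of $\operatorname{Tr}(A_i''L)$ by $O(\delta)$. Altogether,

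$$|\operatorname{Tr}(A_i(L-\mathbb EL))|=O(\delta).\tag{16}$$

**The high part.** Let $s=\operatorname{Tr}\Sigma_H$. If $s=0$, put $H=0$. Otherwise $h\ge1$, so $t+1\le r<k$, and $s\le h/\varphi(h)$ by (3). Put
$$\Lambda=\mathbb E[(Z-M)\Sigma_H(Z-M)^T].$$
This is a weighted sum of the covariances of the columns of $Z$, so $\Lambda\preceq\tau sI$. By (13),
$$\operatorname{Tr}(M\Sigma_HM^T)+\operatorname{Tr}\Lambda\le(1+O(\delta))s.$$

Draw an $n\times r$ matrix $G$ whose columns are independent centered Gaussians with covariance $\Lambda/s$. Set
$$W=(s/r)GG^T,\qquad H=M\Sigma_HM^T+W.$$
Then $\operatorname{rank}H\le h+r$ and $\mathbb EH=\mathbb EZ\Sigma_HZ^T$. The covariance of $G$ is at most $\tau I$, and $\mathbb EG^TG=(\operatorname{Tr}\Lambda/s)I\preceq2I$. Lemma 2.3(b) gives
$$\|W\|=O(s/r),\qquad\operatorname{Tr}W\le\operatorname{Tr}\Lambda+O(\delta s).$$
Also $\|\Lambda\|\le\tau s\le s/r$.

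Now split $A_i$ at $h$. Then
$$|\operatorname{Tr}(A_i'(W-\Lambda))|=O(\varphi(h)s/r)=O(h/r)=O(\delta).$$
Next, $\|A_i''\|\le\varphi(h)/h\le1/s$. So the operator $B:G\mapsto(s/r)A_i''G$ has $\|B\|\le1/r$ and $\mathbb E\|BG\|_F^2\le2/r$. Since $\tau\ell/r\le\delta^2$, Lemma 2.3(a) gives $|\operatorname{Tr}(A_i''(W-\Lambda))|=O(\delta)$. Thus

$$|\operatorname{Tr}(A_i(H-\mathbb EH))|=O(\delta).\tag{17}$$

For $j\le h$, we have $S_j(H)\le S_j(\Sigma_H)+O(js/r)$ and $S_j(\Sigma_H)\ge js/h$. For $j>h$, we have $S_j(H)\le\operatorname{Tr}H\le(1+O(\delta))s$ and $S_j(\Sigma_H)=s$. In both ranges,

$$S_j(H)\le(1+O(\delta))S_j(\Sigma_H).\tag{18}$$

**Removing the excess rank.** By (13), (16) and (17), the p.s.d. matrix $L+H$ has violations $O(\delta)$. By (14), (15) and (18), $\|L+H\|_\Phi\le1+O(\delta)$. Its rank is at most $k+h+r$.

Keep its $k$ largest eigenvalues. The discarded part has rank at most $h+r<k$ and, by (3), spectral norm $O(1/\varphi(k))$. Its $\Phi$-norm is therefore $O(\varphi(h+r)/\varphi(k))=O(\delta)$, by (10). By (4), discarding it changes each constraint value by $O(\delta)$. Finally, divide by the $\Phi$-norm if that exceeds $1$. This changes each value by a further $O(\delta)$ and gives a matrix in $\mathcal C_k$. □

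### 4.3. Proofs of the Main Theorems

*Proof of Theorem 4.1.* If $k(t+1)\ge\ell/\delta^4$, use Proposition 4.4. Otherwise
$$k^2<\kappa\ell/\delta^4,\qquad\kappa\le k<\ell/\delta^4,$$
and so
$$k/\tau=\delta^{-2}\max\{k^2,\kappa\ell\}\le\kappa\ell/\delta^6.$$

For each candidate $\Sigma$, run Algorithm 1 followed by the sampling of Lemma 4.6 a total of $e^{O(k/\tau)}$ times, and test each output against the required bounds. By Lemmas 4.5 and 4.6, some output passes with probability at least $0.9$, provided $c_0$ is large enough.

The number of candidates and the size of $\mathcal N(k,1)$ are also $e^{O(k/\tau)}$. The total time is $\mathrm{poly}(n,m)\,e^{O(\kappa\ell/\delta^6)}$, which is the stated bound because $\kappa<\ell/\delta^4$. □

*Proof of Theorem 4.2.* Return $0$ if it is feasible. Otherwise try $k=1,2,\dots$ and stop at the first output with violations at most $\epsilon\,w_k(A_i)$. Since $w_k$ is nondecreasing in $k$, it suffices to succeed when $k=k^*$ and to bound the time for every $k$.

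(a) Let $T$ be as in (2), and let $q=\lceil\log_2\delta^{-3}\rceil$. Applying (2) $q$ times gives $t\ge\lfloor k/T^q\rfloor$. Hence $\kappa\le T^q=\mathrm{poly}(1/\epsilon)$ for every $k$.

(b) Use the second term of the minimum in Theorem 4.1.

(c) We change the norm so that it grows quickly beyond rank $k$. Take the value of $\delta$ that corresponds to accuracy $\epsilon/2$, and put $k'=k/\delta^3$. If $k'\ge n$, the average given by Theorem 2.1 over $\mathcal C_k$ already suffices. Otherwise define
$$\Phi'(y)=\max\Big\{\Phi(y),\ \frac{\varphi(k)}k\|y\|_1\Big\}.$$
Let $\mathcal C'$, $\varphi'$ and $w'$ be the corresponding set, identity norms and widths. By (3), $\mathcal C_k\subseteq\mathcal C'\subseteq\mathcal C$.

For $X\in\mathcal C'$, the part carried by the $k$ largest singular values lies in $\mathcal C_k$. The remainder has spectral norm at most $1/\varphi(k)$ and trace norm at most $k/\varphi(k)$. It is thus a convex combination of matrices with the same singular vectors and at most $k$ nonzero singular values, each equal to $1/\varphi(k)$. These matrices lie in $\mathcal C_k$. Hence $w'_{k'}(A)\le2w_k(A)$ for every $A$.

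Moreover, $\varphi'(k)=\varphi(k)=\delta^3\varphi'(k')$. So for $\Phi'$ at rank $k'$, the parameters in (8) satisfy $t\ge k$ and $\kappa\le\delta^{-3}$. Apply Theorem 4.1 to $\Phi'$ with rank $k'$ and accuracy $\epsilon/2$. □

### 4.4. Discussion

**The role of $\varphi$:** The upper and lower bounds depend on the same quantity. When $\varphi(t)$ is much smaller than $\varphi(k)$, the $t$ leading directions of a constraint barely detect the smaller eigenvalues of a solution, and the algorithm needs about $(k/t)\log m$ guesses. When the two values are close, separate constraints can read $k/t$ separate pieces of the solution, and the reduction stores a vertex in each piece.

**Limitations:** The exponents in $1/\epsilon$ are large, and we make no claim of practical efficiency. The lower bounds are conditional and concern violations measured by (1). The classification covers unitarily invariant norm balls and their p.s.d. parts, and does not address arbitrary convex sets.

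## 5. Kernel Learning and Fair PCA

The low-rank kernel learning program of Meka et al. (2008) is RMP over the p.s.d. part of the Frobenius ball. This norm is steep, as is the trace norm, so Theorem 4.2(a) applies under either normalization of the kernel.

Measuring violations by width matters when a constraint involves many points. For example, let the kernel $K$ have trace at most $1$, and require $\operatorname{Tr}(L_iK)\le\alpha_i$, where the $L_i$ are normalized Laplacians of similarity graphs without isolated vertices. Each $L_i$ has Frobenius norm at least $\sqrt n$, so an error of $\epsilon\|L_i\|_F$ is vacuous for large $n$. Its width, however, is at most $2$. For fixed $\epsilon$, Theorem 4.2(a) meets all these constraints within $2\epsilon$ at no more than the optimal rank, in polynomial time.

Fair PCA (Tantipongpipat et al., 2019) corresponds to the spectral norm. It asks for one projection that retains a prescribed amount of variance for each of $m$ groups.

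**Corollary 5.1.** *Let $A_1,\dots,A_m\succeq0$, and suppose that some orthogonal projection $P^*$ of rank $k$ has $\operatorname{Tr}(A_iP^*)\ge b_i$ for all $i$. In randomized time $\mathrm{poly}(n)\,m^{O(\epsilon^{-6}\min\{k,\,\epsilon^{-4}\log m\})}$, one can find an orthogonal projection $P$ of rank $k$ with*
$$\operatorname{Tr}(A_iP)\ge b_i-\epsilon S_k(A_i)\quad\text{for all }i.$$

*Proof.* Apply Theorem 4.1 to $\mathcal C=\{0\preceq X\preceq I\}$, for which $w_k(A_i)=S_k(A_i)$. Let $P$ project onto a $k$-dimensional space containing the range of the output $X$. Then $P\succeq X$, so $\operatorname{Tr}(A_iP)\ge\operatorname{Tr}(A_iX)$. □

Each group thus loses at most an $\epsilon$ fraction of the variance retained by its own best $k$-dimensional projection, and no extra dimensions are used.

## 6. Conclusion

For rank minimization over unitarily invariant norm balls, with violations a fixed fraction of the width, we have shown that steep norms allow the optimal rank in randomized polynomial time. Under randomized ETH, flat norms do not. Every norm allows a constant factor in polynomial time and the optimal rank in quasi-polynomial time.

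Two questions remain open. For flat norms and small $\epsilon$, the best polynomial-time factor lies between $1+\epsilon_0$ and $O(\epsilon^{-3})$, and we do not know whether it stays bounded as $\epsilon\to0$. Also, our reduction uses indefinite constraints, so it does not rule out a polynomial-time version of Corollary 5.1 for unbounded $k$.
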